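\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\bK}{\mathbf K}\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
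\newcommand{\bSig}{\mathbf\Sigma}\newcommand{\bLam}{\mathbf\Lambda}
\newcommand{\bPhi}{\mathbf\Phi}\newcommand{\bPi}{\mathbf\Pi}
\newcommand{\bXi}{\mathbf\Xi}\newcommand{\bTh}{\mathbf\Theta}
\newcommand{\cS}{\mathcal S}\newcommand{\cD}{\mathcal D}\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}\newcommand{\cK}{\mathcal K}\newcommand{\cI}{\mathcal I}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\I}{\mathbb I}
\newcommand{\sT}{\mathsf T}\newcommand{\priv}{\mathsf{Priv}}\newcommand{\lrf}{\mathsf{LRF}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\dil}{dil}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mom}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\mypar}[1]{\medskip\noindent{\bf #1:}}

\begin{document}
\title{Optimal Space and Error for Differentially Private\\ Low-rank Factorization in the Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
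\maketitle

\begin{abstract}
We study the private computation of a rank-$k$ factorization of a matrix $\bA\in\R^{m\times n}$, $m\ge n$, in one pass over turnstile updates, with error measured in the spectral norm. Let $\Delta_k$ be the optimal error and $\rho\asymp\varepsilon^{-1}\sqrt{\log(1/\delta)}$. Upadhyay (2016) stated that error $(1+\alpha)\Delta_k+O(\rho\sqrt m)$ is achievable in space $m\cdot\mathrm{poly}(k/\alpha)\log(1/\delta)$. This is false for general matrices. We prove the correct trade-off, which is governed by the stable rank $r$ of the optimal residual.

Our $(\varepsilon,\delta)$-differentially private algorithm uses $O((k+r)(m+r/\alpha^2)+\log(1/\delta))$ words and has error
\[
\max\big\{(1+\alpha)\Delta_k+O(\rho\sqrt{k+r}),\ O(\rho\sqrt m)\big\},
\]
with no gap or incoherence assumption. Thus $1/\alpha$ does not multiply the dimension, and the usual privacy error $\rho\sqrt m$ is only a floor. Above that floor, the additive error does not depend on the dimension.

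We prove matching lower bounds. The space bound is optimal among linear sketches, even without privacy, and every one-pass algorithm needs that many bits. Both privacy terms are necessary even with unlimited space, with tight dependence on $\delta$ when $k+r\ge\log(1/\delta)$. The algorithm extends to continual release.
\end{abstract}

\section{Introduction}
Recommendation, search and clustering often begin by replacing a large data matrix with a low-rank factorization ($\lrf$). The matrix may describe individuals, and it may arrive as a sequence of changes too long to store. Upadhyay~\cite{U16} proposed to address both issues with a noisy linear sketch, and measured the result in the spectral norm. His bounds show two costs. The space is the dimension times a power of $1/\alpha$, where $1+\alpha$ is the approximation factor, and privacy adds an error that grows as the square root of the dimension. We ask whether these costs are inherent.

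\begin{quote}
{\bf (i)} How much space does a one-pass $(1+\alpha)$-approximation in the spectral norm need?

{\bf (ii)} When must the additive error caused by privacy grow with the dimension?
\end{quote}

We answer both questions with one algorithm and matching lower bounds.

The starting point needs a correction, because the main theorem of~\cite{U16} (Theorem~11 there) is false as stated. The proof of its Claim~13 bounds the Frobenius norm of the optimal residual by $\sqrt k$ times its spectral norm, which holds only when the residual has stable rank at most $k$. The statement already conflicts with a lower bound of Kacham and Woodruff~\cite{KW23}, and Corollary~\ref{cor:refute} refutes it directly. Our theorem replaces it. It applies to every matrix, and it improves both the stated space and the stated error on all matrices for which that step is valid.

\subsection{Formal Problem Description}
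A turnstile stream is a sequence of triples $(i,j,x)$, each of which adds $x$ to entry $(i,j)$ of an initially zero matrix $\bA\in\R^{m\times n}$. The stream is fixed independently of the algorithm's coins. We assume $m\ge n>k\ge1$ and $\varepsilon,\delta\in(0,1)$.

\begin{definition}
An algorithm $\mathfrak M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathfrak M(\bA)\in S]\le e^\varepsilon\Pr[\mathfrak M(\bA')\in S]+\delta$ for every event $S$ and every two streams whose matrices $\bA,\bA'$ are neighbors.
\end{definition}

\begin{prob}
Read the stream once and privately output the singular value decomposition of a matrix $\bM_k$ of rank at most $k$, so that the spectral norm $\|\bA-\bM_k\|$ is small with probability at least $9/10$.
\end{prob}

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\bA$ and $[\bA]_k$ its rank-$k$ truncation. The best possible error is $\Delta_k(\bA)=\sigma_{k+1}$. Our bounds use three more parameters:
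\[
r_k(\bA)=\frac{\|\bA-[\bA]_k\|_F^2}{\sigma_{k+1}^2},\quad
d_k(\bA)=\#\Big\{i:\sigma_i>\frac{\sigma_{k+1}}{10}\Big\},\quad
\Gamma_k(\bA)=\min\{\sigma_k-\sigma_{k+1},\,\sigma_{k+1}\}.
\]
We call $r_k$ the \emph{residual stable rank} and set it to $0$ if $\sigma_{k+1}=0$. Always $d_k\le k+100r_k$. Throughout, $\rho=6\varepsilon^{-1}\sqrt{\ln(3/\delta)}$.

\mypar{Granularity of Privacy} We use the two neighbor relations of~\cite{U16}. Under $\priv_1$, neighbors satisfy $\|\bA-\bA'\|_F\le1$. Under $\priv_2$, the difference must also have rank one. Our algorithm meets the stronger requirement $\priv_1$, and our lower bounds hold for the weaker requirement $\priv_2$.

\subsection{Contributions of This Paper}
\mypar{A Private Algorithm for Every Space Budget} Limited space and privacy enter the error through a single noise level $\nu$.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]\label{thm:inf}
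For every $s\gtrsim mk+\log(1/\delta)$, there is an $(\varepsilon,\delta)$-differentially private one-pass algorithm that stores $O(s)$ words and, for every $\bA$, achieves
\[
\|\bA-\bM_k\|\le\max\Big\{\Delta_k(\bA)+O\big(\nu\sqrt{d_k(\bA)}\big),\ O(\nu\sqrt m)\Big\},
\qquad \nu=\rho+\frac{\|\bA-[\bA]_k\|_F}{\sqrt s}.
\]
\end{theorem}

No gap is needed. If there is one, the same algorithm does better, and $\nu\sqrt{d_k}$ can be replaced by $\nu^2d_k/\Gamma_k$. A suitable choice of $s$ gives a relative-error bound.

\begin{corollary}[Informal statement of Corollary~\ref{cor:alpha}]
If $r_k(\bA)\le r$, then $O((k+r)(m+r/\alpha^2)+\log(1/\delta))$ words suffice for error $\max\{(1+\alpha)\Delta_k(\bA)+O(\rho\sqrt{k+r}),\,O(\rho\sqrt m)\}$.
\end{corollary}

\mypar{Matching Lower Bounds} Call $\|\bA-\bM_k\|-\Delta_k(\bA)$ the \emph{excess error}. It undergoes a transition when $\nu\sqrt m$ crosses $\Delta_k$.

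\begin{theorem}[Informal consequence of Theorems~\ref{thm:main} and~\ref{thm:lower}]
Consider matrices with $\Delta_k\asymp\sigma$ and $r_k\le r$, where $r$ exceeds an absolute constant and $\log(1/\delta)\le k+r\le n/2$. Let $\delta\ll\varepsilon^2$, $mk\lesssim s\ll mn$ and $\nu=\rho+\sigma\sqrt{r/s}$. The optimal worst-case excess error of a private linear sketch of size $s$ is
\[
\Theta(\nu\sqrt{k+r})\ \text{ if }\nu\sqrt m\ll\sigma,\qquad\qquad \Theta(\nu\sqrt m)\ \text{ if }\nu\sqrt m\gg\sigma .
\]
Here $\ll$ and $\gg$ hide only absolute constants.
\end{theorem}

\begin{remark}
For $k+r<\log(1/\delta)$, our privacy bounds can differ by a factor of up to $\sqrt{\log(1/\delta)}$. We do not claim that the gap-dependent refinement is optimal. Our sketch is dense, so an update touches all $O(s)$ stored words and is slower than in~\cite{U16}.
\end{remark}

\subsection{Applications of Our Results}
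\mypar{Application in Continual Release} A factorization can be released at each of $T$ epochs if the space and $\rho$ are both multiplied by $O(\log T)$ (Theorem~\ref{thm:continual}).

\mypar{Application in Non-private Setting} The number of linear measurements needed for a $(1+\alpha)$-approximation of all matrices with $r_k\le r$ is
\[
\Theta\big(\min\{mn,\ (k+r)(m+r/\alpha^2)\}\big)
\]
(Corollary~\ref{cor:nonprivate}). For constant $k$ and $r$, a sketch of size $O(m)$ therefore gives the factor $1+O(m^{-1/2})$. In the Frobenius norm, by contrast, the factor $1+\alpha$ costs $\Omega(mk/\alpha)$ bits~\cite{CW09}.

\subsection{Technical Overview}
We keep two independent noisy sketches. The first yields a pilot estimate whose Frobenius error is $O(\nu\sqrt s)$. The second yields an unbiased estimate of the pilot's error. Adding the two gives $\widehat\bA=\bA+\bN$, where $\bN$ behaves like a Gaussian matrix with entries of size $\nu$. We output $[\widehat\bA]_k$. These steps come from low-rank regression. The pilot is the singular value projection method of Jain, Meka and Dhillon~\cite{JMD10}, and the correction is debiasing with sample splitting, as in Xia~\cite{Xia19}.

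The textbook bound $\|\bA-[\widehat\bA]_k\|\le\Delta_k+2\|\bN\|$ gives excess error $\nu\sqrt m$. To see why one can hope for less, recall a result of Sou and Rantzer~\cite{SR12} (see~\cite[Corollary~5]{KW21}). If a subspace contains the columns of $\bA$ up to spectral error $\Delta_k$, then it contains the columns of an exactly optimal rank-$k$ approximation. So errors in unimportant directions can be free.

Our main new tool, Lemma~\ref{lem:perturb}, shows that the ordinary truncated SVD of a noisy matrix enjoys this freedom. Noise outside the top $d=d_k$ singular directions acts on those directions through a Schur complement. As in the theory of spiked matrices~\cite{BN12,OVW18}, this action is nearly a multiple of the identity. We show that the scalar part costs nothing. The residual $\bA-[\widehat\bA]_k$ splits into two nearly decoupled blocks, one of norm at most $\Delta_k+O(\nu\sqrt d)$ and one of norm at most $\Delta_k/2$. All terms of size $\nu\sqrt m$ fall in the second block.

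For the lower bounds we plant a random unit vector in a random tile or column of the matrix, so that every good output reveals it. To bound what a small memory can learn, we combine the Fisher information bound of Barnes, Han and \"Ozg\"ur~\cite{BHO20} with the log-Sobolev argument of Aras {\it et al.}~\cite{ALPC19}. To bound what a private algorithm can reveal, we use fingerprinting~\cite{BUV14} with group privacy, following Steinke and Ullman~\cite{SU16}.

\subsection{Comparison with Previous Works}
Table~\ref{tab} compares the results for $r_k\le k$, the case that the argument of~\cite{U16} tacitly assumes.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
 & Passes & Space & Error\\ \hline
Gaussian mechanism, cf.~\cite{DTTZ14} & 1 & $mn$ & $\Delta_k+\rho\sqrt m$\\ \hline
Non-private~\cite{CNW16} & 2 & $mk/\alpha$ & $(1+\alpha)\Delta_k$\\ \hline
Stated in~\cite{U16} & 1 & $(m\eta/\alpha+n\eta/\alpha^3)\log\frac k{\alpha^2}\log\frac1\delta$ & $(1+\alpha)\Delta_k+\rho(\sqrt m+\alpha^{-2})$\\ \hline
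Corollary~\ref{cor:alpha} & 1 & $mk+k^2/\alpha^2+\log\frac1\delta$ & $\max\{(1+\alpha)\Delta_k+\rho\sqrt k,\ \rho\sqrt m\}$\\ \hline
\end{tabular}
\caption{Bounds for $r_k\le k$ and $\alpha\le1/2$, with constants omitted and $\eta=\max\{k^2,1/\alpha\}$.}\label{tab}
\end{table}

\begin{enumerate}
\item Space. Cohen, Nelson and Woodruff~\cite{CNW16} obtain relative spectral error when the residual stable rank is small. They project $\bA$ onto its sketch, which takes a second pass. The one-pass bounds of Tropp {\it et al.}~\cite{TYUC17} also depend on the Frobenius tail. In both, higher accuracy requires more sketch vectors of full length. Within the space stated in~\cite{U16}, our algorithm handles every $r\le\eta/\alpha$.
\item Additive error. Hardt and Roth~\cite{HR13} showed that error of order $\sqrt n$ is necessary in the worst case. We show that a dimension-dependent excess is needed only below the floor, or when $d_k$ is large. Tran, Vishnoi and Vu~\cite{TVV25} bound the different quantity $\|[\bA+\bN]_k-[\bA]_k\|$ using a parameter similar to $d_k$. They need a gap of $4\|\bN\|$, and their bounds contain the term $\|\bN\|$. To our knowledge, our error bound is new even with unlimited space.
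\item Lower bounds. For one round of measurements,~\cite{KW23} gives $n^{2-o(1)}$ for a $2$-approximation of general square matrices. Our bound is tight in $m$, $n$, $k$, $r$ and $\alpha$, and it also covers algorithms that are not linear.
\end{enumerate}

\subsection{Related Works}
One-pass approximation in the Frobenius norm is treated in~\cite{CW09,BWZ16}, and with privacy in~\cite{U18}. Li and Woodruff~\cite{LW16} proved sketching lower bounds for estimating the spectral norm. Planting a signal in Gaussian noise to bound the information in a sketch is a method used in~\cite{PW11,KW23}. Private power methods~\cite{HR13,HP14,LNEN26} reduce the dependence on the dimension for incoherent matrices. They make many passes and protect a single entry or row.

\section{Notations and Previous Known Results Used in This Paper}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\ip\cdot\cdot$ for the entrywise inner product. For a random matrix or scalar, $\mom\bX_p=(\E\|\bX\|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For square $\bX$, the dilation $\dil(\bX)=\left(\begin{smallmatrix}0&\bX\\ \bX^\sT&0\end{smallmatrix}\right)$ has eigenvalues $\pm\sigma_i(\bX)$. As in~\cite{U16}, our algorithm computes with real numbers, and each counts as one word. Standard facts are collected in Appendix~\ref{app}.

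Let $\cD_s$ be the distribution of a linear map $\cS:\R^{m\times m}\to\R^s$ whose $sm^2$ coefficients are $2s$-wise independent $\cN(0,1/s)$ variables, constructed as follows. Take $2^b\ge sm^2$, and identify both coefficient positions and base-$2^b$ digits with elements of $\mathbb F_{2^b}$. Draw $2s$ uniform numbers in $[0,1]$. Their $i$-th digits define a polynomial of degree less than $2s$. Its value at a position is the $i$-th digit of a uniform variable for that position, to which we apply the Gaussian quantile function. Thus $\cS$ is stored in $2s$ words. Its adjoint is $\cS^*$.

Polynomials of degree at most $2s$ in the coefficients have the same expectation as under full independence. We use two consequences.

\begin{lemma}\label{lem:transfer}
Let $\bX$ be a $D\times D$ matrix of polynomials of degree at most $h$ in the coefficients of $\cS\sim\cD_s$, possibly depending on further independent randomness. If $q\ge\ln D$ is even and $hq\le2s$, then $\mom\bX_q$ is at most $e$ times its value under full independence.
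\end{lemma}
\begin{proof}
We have $\|\bX\|^q\le\tr(\bX^\sT\bX)^{q/2}\le e^q\|\bX\|^q$, and the middle term has degree at most $hq$.
\end{proof}

\begin{lemma}\label{lem:rip}
If $s\ge Cm\ell$, then with probability $0.99$ the map $\cS\sim\cD_s$ satisfies $\big|\|\cS\bX\|^2-\|\bX\|_F^2\big|\le\frac14\|\bX\|_F^2$ for all $\bX$ of rank at most $3\ell$.
\end{lemma}
\begin{proof}
By Cand\`es and Plan~\cite[Theorem~2.3]{CP11}, it suffices that $\Pr[|\|\cS\bX\|^2-1|>t]\le Ce^{-c(t)s}$ for each fixed $\bX$ with $\|\bX\|_F=1$ and each $t\in(0,1)$. For even $q\le s$, Fact~\ref{fact:gauss}(b) and moment matching give $\mom{\,\|\cS\bX\|^2-1}_q\le C\sqrt{q/s}$. Apply Markov's inequality with $q\approx ct^2s$.
\end{proof}

\section{Differentially Private Algorithm for Spectral {\scshape LRF} in the Turnstile Model}
The algorithm, {\scshape Debiased-LRF}, appears in Figure~\ref{fig}. It needs no information about the spectrum of $\bA$.

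\begin{figure}[t]
\centering
\fbox{\begin{minipage}{5.8in}\small
\textbf{Initialization.} Let $\ell=\min\{n,\lfloor s/(C_0m)\rfloor\}$. Regard $\bA$ as an $m\times m$ matrix by appending zero columns. Draw $\cS_1,\cS_2\sim\cD_s$ and $\xi_1,\xi_2\sim\cN(0,\I_s)$ independently. Set $y_1=\rho\xi_1$ and $y_2=\rho\xi_2$.

\medskip
\textbf{Update rule.} On $(i,j,x)$, add $x\,\cS_1(e_ie_j^\sT)$ to $y_1$ and $x\,\cS_2(e_ie_j^\sT)$ to $y_2$.

\medskip
\textbf{Computing the factorization.}
\begin{enumerate}
\item Starting from $\bX=0$, repeat $\bX\leftarrow[\bX+\cS_1^*(y_1-\cS_1\bX)]_\ell$ for $\lceil\log_2(1+\|y_1\|/\rho)\rceil$ rounds. Call the result $\bA_0$.
\item Set $\widehat\bA=\bA_0+\cS_2^*(y_2-\cS_2\bA_0)$.
\item Let $\bM_k$ be the first $n$ columns of $[\widehat\bA]_k$. Output its SVD $\bU_k,\bSig_k,\bV_k$.
\end{enumerate}
\end{minipage}}
\caption{Private low-rank factorization ({\scshape Debiased-LRF}).}\label{fig}
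\end{figure}

\begin{theorem}\label{thm:main}
There are constants $C_0,C$ such that, for every integer $s\ge C_0(mk+\ln(2/\delta))$, {\scshape Debiased-LRF} has the following properties.
\begin{enumerate}
\item It stores $O(s)$ words while reading the stream.
\item It is $(\varepsilon,\delta)$-differentially private under $\priv_1$, even if $\cS_1,\cS_2,y_1,y_2$ are released at the end.
\item For every $\bA$, with probability at least $9/10$,
\[
\|\bA-\bM_k\|\le\max\Big\{\Delta_k(\bA)+C\min\Big\{\nu\sqrt d,\ \frac{\nu^2d}{\Gamma}\Big\},\ C\nu\sqrt m\Big\},
\]
where $d=d_k(\bA)$, $\Gamma=\Gamma_k(\bA)$ and $\nu=\rho+\|\bA-[\bA]_\ell\|_F/\sqrt s$. Here $\ell\ge k$, and division by $\Gamma=0$ gives $+\infty$.
\end{enumerate}
\end{theorem}

The space bound is immediate from the description of $\cD_s$. Correctness rests on three lemmas. Lemma~\ref{lem:perturb} bounds the error of a truncated SVD by a quantity $\chi(\bN)$, Lemma~\ref{lem:noise} bounds $\chi(\bN)$ for our noise, and Lemma~\ref{lem:pilot} analyzes the pilot. We prove privacy last.

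Let $\bA$ be square with $\sigma=\Delta_k(\bA)>0$, so that $d\ge k+1$. In its singular bases, $\bA=\diag(\bSig,\bA_2)$, where $\bSig$ is $d\times d$ and diagonal and $\|\bA_2\|\le\sigma/10$. Partition a matrix $\bN$ in the same way. After reordering coordinates, $\dil(\bA+\bN)$ becomes
\[
\widehat\bH=\begin{pmatrix}\bH+\dil(\bN_{11})&\bW^\sT\\ \bW&\bB\end{pmatrix},\quad
\bH=\dil(\bSig),\quad \bW=\begin{pmatrix}0&\bN_{21}\\ \bN_{12}^\sT&0\end{pmatrix},\quad \bB=\dil(\bA_2+\bN_{22}).
\]
Put $\bK_j=\bW^\sT\bB^j\bW$, $\kappa_j=\tr(\bK_j)/(2d)$ and $\bK_j^\circ=\bK_j-\kappa_j\I$. Define
\[
\chi(\bN)=\|\bN_{11}\|+\sum_{j\ge0}(2/\sigma)^{j+1}\|\bK_j^\circ\| .
\]

\begin{lemma}\label{lem:perturb}
If $\|\bN\|\le\sigma/10$ and $\chi=\chi(\bN)$, then $\|\bA-[\bA+\bN]_k\|\le\sigma+\min\{6\chi,\,72\chi^2/\Gamma\}$.
\end{lemma}

\begin{proof}
Let $\widehat\bA=\bA+\bN$ have singular values $\lambda_1\ge\lambda_2\ge\cdots$, and write $\bM=[\widehat\bA]_k=\bU\bLam\bV^\sT$. Weyl's inequality gives $\lambda_{k+1}\ge0.9\sigma$. Also $\|\bB\|\le\sigma/5$. For $\lambda\ge\sigma/2$, expand the Schur complement as
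\[
\bT(\lambda):=\bH+\dil(\bN_{11})-\lambda\I+\bW^\sT(\lambda\I-\bB)^{-1}\bW=\bH-\phi(\lambda)\I+\bE(\lambda),
\]
where $\phi(\lambda)=\lambda-\sum_j\kappa_j\lambda^{-j-1}$ and $\bE(\lambda)=\dil(\bN_{11})+\sum_j\lambda^{-j-1}\bK_j^\circ$. Thus $\|\bE(\lambda)\|\le\chi$. For $z\in\R^{2d}$ let $\bar z=(z,(\lambda\I-\bB)^{-1}\bW z)$. Since $\bB-\lambda\I\prec0$,
\begin{equation}\label{eq:schur}
(\widehat\bH-\lambda\I)\bar z=(\bT(\lambda)z,\,0),\qquad
z^\sT\bT(\lambda)z=\max_{z'}\ (z,z')^\sT(\widehat\bH-\lambda\I)(z,z').
\end{equation}

Let $h_i$ be the unit eigenvector of $\widehat\bH$ for $\lambda_i$ that is formed from the $i$-th singular vectors of $\widehat\bA$. Let $z_i$ be its first $2d$ coordinates. Split $\bU=\binom{\bP}{\bP'}$ and $\bV=\binom{\bQ}{\bQ'}$ after row $d$, so that $\bZ:=(z_1,\dots,z_k)=2^{-1/2}\binom\bP\bQ$. The eigenvalue equation gives $\bT(\lambda_i)z_i=0$ for $i\le k$. With $\bPhi=\diag(\phi(\lambda_1),\dots,\phi(\lambda_k))$, this implies
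\begin{equation}\label{eq:inv}
\|\bH\bZ-\bZ\bPhi\|=\Big\|\dil(\bN_{11})\bZ+\sum_j\bK_j^\circ\bZ\bLam^{-j-1}\Big\|\le\chi .
\end{equation}
In particular, $\|\bSig\bQ-\bP\bPhi\|$ and $\|\bSig\bP-\bQ\bPhi\|$ are at most $\sqrt2\chi$.

The last $m-d$ rows of $\widehat\bA$ form a matrix of norm at most $\sigma/5$, and so do its last $m-d$ columns. From $\widehat\bA\bV=\bU\bLam$ and $\widehat\bA^\sT\bU=\bV\bLam$ we get $\|\bP'\|,\|\bQ'\|\le2/9$. Hence $\bP$ and $\bQ$ have rank $k$, and their pseudoinverses have norm at most $1.03$. Define the projections
\[
\bPi_L=\diag(\I_d-\bP\bP^\dagger,0),\qquad \bPi_R=\diag(\I_d-\bQ\bQ^\dagger,0).
\]
They satisfy $\bPi_L\bM=0$ and $\bM\bPi_R=0$. They split $\bA-\bM$ into four blocks, which we bound in two claims. Put $\psi=3\chi/2$.

\begin{claim}\label{claim:blocks}
The blocks $\bPi_L(\bA-\bM)(\I-\bPi_R)$ and $(\I-\bPi_L)(\bA-\bM)\bPi_R$ have norm at most $\psi$. Moreover, $\|(\bA-\bM)(\I-\bPi_R)\|\le\sigma/2$.
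\end{claim}
\begin{proof}
The only nonzero part of the first block is
\[
(\I-\bP\bP^\dagger)\bSig\bQ\bQ^\dagger=(\I-\bP\bP^\dagger)(\bSig\bQ-\bP\bPhi)\bQ^\dagger ,
\]
whose norm is at most $1.03\sqrt2\chi\le\psi$. The second block is handled symmetrically.

A unit vector in the range of $\I-\bPi_R$ has the form $v=(\bQ x,v')$ with $\|x\|\le1.03$. Then $v-\bV x=(0,v'-\bQ'x)$ has norm at most $5/4$. The matrix $\widehat\bA-\bM=(\I-\bU\bU^\sT)\widehat\bA$ annihilates $\bV x$. So $\|(\widehat\bA-\bM)v\|\le\|\widehat\bA(0,v'-\bQ'x)\|\le\sigma/4$, and $\|(\bA-\bM)v\|\le\sigma/4+\sigma/10$.
\end{proof}

\begin{claim}\label{claim:mu}
Let $\mu=\|\bPi_L\bA\bPi_R\|$. Then $\mu\le\sigma+9\chi/2$. If $\Gamma>12\chi$, then also $\mu\le\sigma+2\psi^2/\Gamma$.
\end{claim}
\begin{proof}
Take $\lambda=\lambda_{k+1}$, and abbreviate $\bT=\bT(\lambda)$ and $\phi=\phi(\lambda)$. The form $\widehat\bH-\lambda\I$ is nonnegative on the span of $h_1,\dots,h_{k+1}$. It is negative on nonzero vectors $(0,z')$. Hence $z_1,\dots,z_{k+1}$ are linearly independent, and by~\eqref{eq:schur} the form $\bT$ is nonnegative on their span. The $(k+1)$-st eigenvalue of $\bH$ is $\sigma$, so the Courant--Fischer theorem gives
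\begin{equation}\label{eq:phi}
\phi\le\sigma+\chi .
\end{equation}

Choose unit vectors $w_1,w_2\in\R^d$ with $\bP^\sT w_1=\bQ^\sT w_2=0$ and $w_1^\sT\bSig w_2=\mu$. Let $w=(w_1,w_2)/\sqrt2$. Then $w^\sT\bH w=\mu$ and $\bZ^\sT w=0$. By~\eqref{eq:inv}, $\|\bZ^\sT\bH w\|\le\chi$, and hence $\|\bZ^\sT\bT w\|\le2\chi$. Also $\|\bar w\|\le1+\frac17$. The only eigenvalues of $\widehat\bH$ that can exceed $\lambda$ are $\lambda_1,\dots,\lambda_k$. By~\eqref{eq:schur}, $(\lambda_i-\lambda)\ip{\bar w}{h_i}=\ip{\bT w}{z_i}$. Therefore
\begin{align*}
\mu-\phi-\chi&\le w^\sT\bT w=\bar w^\sT(\widehat\bH-\lambda\I)\bar w
\le\sum_{i\le k}(\lambda_i-\lambda)\ip{\bar w}{h_i}^2\\
&=\sum_{i\le k}\ip{\bT w}{z_i}\ip{\bar w}{h_i}\le\|\bZ^\sT\bT w\|\,\|\bar w\|\le\tfrac52\chi .
\end{align*}
Together with~\eqref{eq:phi}, this proves the first assertion.

Now let $\Gamma>12\chi$. Put $\bSig'=\bP\bP^\dagger\bSig\bQ\bQ^\dagger$ and $\bSig''=(\I-\bP\bP^\dagger)\bSig(\I-\bQ\bQ^\dagger)$. By Claim~\ref{claim:blocks}, $\|\bSig-\bSig'-\bSig''\|\le\psi$. So $\sigma_k(\bSig'+\bSig'')\ge\sigma+\Gamma-\psi\ge\mu+\Gamma/2$. The two summands have orthogonal row and column spaces, and $\|\bSig''\|=\mu$. Hence $\sigma_k(\bSig')\ge\mu+\Gamma/2$. If $z$ lies in the span of the top $k$ eigenvectors of $\dil(\bSig')$, then $z\perp w$, and for all $b\in\R$,
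\[
(z+bw)^\sT\bH(z+bw)\ge(\mu+\tfrac\Gamma2)\|z\|^2-2\psi|b|\|z\|+\mu b^2\ge\Big(\mu-\frac{2\psi^2}\Gamma\Big)(\|z\|^2+b^2).
\]
These vectors form a space of dimension $k+1$, so $\sigma\ge\mu-2\psi^2/\Gamma$.
\end{proof}

We now finish the proof of Lemma~\ref{lem:perturb}. Let $\mu'=\max\{\mu,\sigma\}$. Replacing each block by a bound on its norm gives
\[
\|\bA-\bM\|\le\left\|\begin{pmatrix}\mu'&\psi\\ \psi&\sigma/2\end{pmatrix}\right\|\le\mu'+\min\{\psi,\,2\psi^2/\sigma\}.
\]
This is always at most $\sigma+6\chi$. If $\Gamma>12\chi$, it is at most $\sigma+9\chi^2/\Gamma$, because $\Gamma\le\sigma$. Otherwise $6\chi\le72\chi^2/\Gamma$.
\end{proof}

\begin{lemma}\label{lem:noise}
Fix $\bR\in\R^{m\times m}$ and let $\nu_0^2=\rho^2+\|\bR\|_F^2/s$, where $s\ge C_0m$. Let $\bN=\cS^*(\cS\bR+\rho\xi)-\bR$ for independent $\cS\sim\cD_s$ and $\xi\sim\cN(0,\I_s)$. There are constants $C_1$ and $C_2\ge20C_1$ such that:
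\begin{enumerate}
\item[(a)] $\|\bN\|\le C_1\nu_0\sqrt m$ with probability at least $0.99$;
\item[(b)] if $\sigma>C_2\nu_0\sqrt m$, then $\chi(\bN)\le C\nu_0\sqrt d$ with probability at least $0.98$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first compute moments with fully independent coefficients. All moments used have order $p=O(\log^2(2m))=O(m)$.

\emph{Reduction to a Gaussian matrix.} Write $(\cS\bX)_i=\ip{\bS_i}\bX$. The vector $x=(\cS\bR+\rho\xi)/\nu_0$ is standard Gaussian. Regressing $\bS_i$ on $x_i$ gives $\bS_i=x_i\bR/(s\nu_0)+\bS_i'$. The $\bS_i'$ are independent Gaussian matrices, independent of $x$, with covariance $s^{-1}(\I-\bR\otimes\bR/(s\nu_0^2))$. Take a fresh $\gamma\sim\cN(0,1)$. Then
\[
\bG=\frac{\sqrt s}{\|x\|}\sum_ix_i\bS_i'+\frac{\gamma\bR}{\nu_0\sqrt s}
\]
is a standard Gaussian matrix independent of $x$. With $a=\|x\|/\sqrt s$ and $\bN'=a\nu_0\bG$,
\[
\bN=\nu_0\sum_ix_i\bS_i-\bR=\bN'+(a^2-1-a\gamma/\sqrt s)\,\bR .
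\]
Fact~\ref{fact:gauss} gives $\mom a_p\le C$ and $\mom{a^2-1}_p\le C\sqrt{p/s}$. Since $\|\bR\|\le\nu_0\sqrt s$,
\begin{equation}\label{eq:mom}
\mom{\bN-\bN'}_p\le C\nu_0\sqrt p,\qquad \mom\bN_p+\mom{\bN'}_p\le C\nu_0\sqrt m .
\end{equation}
The entries of $\bN$ have degree $2$ in the coefficients of $\cS$. Lemma~\ref{lem:transfer} with $q=2\lceil\ln m\rceil$ and Markov's inequality prove~(a).

\emph{The terms of $\chi$.} For~(b), let $q=2\lceil\ln2d\rceil\le2d$ and $j_0=\lceil\log_2m\rceil$. The matrix $\bG$ is standard Gaussian in the singular bases of $\bA$ as well, so
\begin{equation}\label{eq:N11}
\mom{\bN_{11}}_q\le\mom{a\nu_0\bG_{11}}_q+\mom{\bN-\bN'}_q\le C\nu_0\sqrt d .
\end{equation}
Let $\beta=\sigma/10+\max\{\|\bN\|,\|\bN'\|\}$. If $C_2$ is large, then~\eqref{eq:mom} gives $\mom\beta_p\le\sigma/5$ for all $p\le2q(j_0+1)$. Mark with a prime the matrices built from $\bN'$. The matrix $\bK_j$ is a product of $j+2$ factors of norm at most $\beta$, so telescoping gives
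\begin{equation}\label{eq:tele}
\|\bK_j-\bK_j'\|\le(j+2)\beta^{j+1}\|\bN-\bN'\| .
\end{equation}

Condition on $a$ and $\bG_{22}$, which fixes $\bB'$. For a unit vector $z=(v_1,v_2)\in\R^{2d}$, the vector $\bW'z=a\nu_0(\bG_{21}v_2,\bG_{12}^\sT v_1)$ has independent Gaussian coordinates. Their variance is $a^2\nu_0^2\|v_2\|^2$ in the first half and $a^2\nu_0^2\|v_1\|^2$ in the second. The two diagonal blocks of $\bB'^j$ have equal trace, because $\bB'$ is the dilation of a square matrix. So the conditional mean of $z^\sT\bK_j'z$ is $b_j=a^2\nu_0^2\tr(\bB'^j)/2$, which does not depend on $z$.

By Fact~\ref{fact:gauss}(b), the conditional $L^{2d}$ norm of $z^\sT\bK'_jz-b_j$ is at most $Ca^2\nu_0^2\sqrt{md}\,\|\bB'\|^j$. Summing $2d$-th powers over the net of Fact~\ref{fact:gauss}(c) gives the same bound for $\|\bK_j'-b_j\I\|$, up to a factor $18$. We remove the conditioning using $q\le2d$, $\|\bB'\|\le\beta$ and H\"older's inequality. For $j\le j_0$ this gives
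\[
\mom{\bK_j'-b_j\I}_q\le C\nu_0^2\sqrt{md}\,(\sigma/5)^j\le C\nu_0\sqrt d\,(\sigma/5)^{j+1}.
\]
For every scalar $b$ we have $\|\bK_j^\circ\|\le2\|\bK_j-b\I\|$. Combining the last display with~\eqref{eq:mom}, \eqref{eq:tele} and H\"older's inequality, we get
\begin{equation}\label{eq:Kj}
\mom{\bK_j^\circ}_q\le C(j+2)\,\nu_0\sqrt d\,(\sigma/5)^{j+1}\qquad(j\le j_0).
\end{equation}

\emph{Return to $\cD_s$.} The entries of $\bK_j^\circ$ have degree at most $2(j+2)$, and $2(j_0+2)q\le2s$ for large $C_0$. By Lemma~\ref{lem:transfer}, the bounds~\eqref{eq:N11} and~\eqref{eq:Kj} hold for $\cS\sim\cD_s$. The series $\sum_j(j+2)(2/5)^{j+1}$ converges. So $\|\bN_{11}\|$ and the terms of $\chi$ with $j\le j_0$ have total expectation $O(\nu_0\sqrt d)$, and Markov's inequality applies.

On the event in~(a), $\|\bN\|\le\sigma/10$, and so $\|\bK_j^\circ\|\le2\|\bN\|^2(\sigma/5)^j\le\|\bN\|(\sigma/5)^{j+1}$. The terms with $j>j_0$ then sum to at most $2^{-j_0}\|\bN\|\le C_1\nu_0$.
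\end{proof}

The next lemma is the standard analysis of iterative hard thresholding.

\begin{lemma}\label{lem:pilot}
With probability at least $0.98$, $\|\bA-\bA_0\|_F\le C\nu\sqrt s$.
\end{lemma}
\begin{proof}
Let $\bL=[\bA]_\ell$ and $f=y_1-\cS_1\bL$. Then $\E\|f\|^2=\|\bA-\bL\|_F^2+s\rho^2\le s\nu^2$. With probability $0.98$, both $\|f\|\le10\nu\sqrt s$ and the conclusion of Lemma~\ref{lem:rip} hold.

Consider one round, with $\bY=\bX+\cS_1^*(y_1-\cS_1\bX)$ and $\bX^+=[\bY]_\ell$. Expanding $\|\bX^+-\bY\|_F^2\le\|\bL-\bY\|_F^2$ gives
\[
\|\bX^+-\bL\|_F^2\le2\ip{(\I-\cS_1^*\cS_1)(\bX-\bL)}{\bX^+-\bL}+2\ip f{\cS_1(\bX^+-\bL)} .
\]
Every matrix in the span of $\bX-\bL$ and $\bX^+-\bL$ has rank at most $3\ell$. So the form $\I-\cS_1^*\cS_1$ has norm at most $1/4$ on that span, and
\[
\|\bX^+-\bL\|_F\le\tfrac12\|\bX-\bL\|_F+3\|f\| .
\]
The initial distance is $\|\bL\|_F\le2(\|y_1\|+\|f\|)$. After the prescribed number of rounds, $\|\bA_0-\bL\|_F\le2\rho+8\|f\|$. Finally, $\|\bA-\bL\|_F\le\nu\sqrt s$.
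\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.} Condition on a first sketch for which Lemma~\ref{lem:pilot} holds, and put $\bR=\bA-\bA_0$. Then $\widehat\bA-\bA$ is the matrix $\bN$ of Lemma~\ref{lem:noise}, with $\nu_0\le C\nu$. If $\Delta_k(\bA)\le C_2\nu_0\sqrt m$, Weyl's inequality gives
\[
\|\bA-[\widehat\bA]_k\|\le\Delta_k(\bA)+2\|\bN\|\le C\nu\sqrt m .
\]
Otherwise $\|\bN\|\le\sigma/20$ and $\chi(\bN)\le C\nu\sqrt d$, and Lemma~\ref{lem:perturb} gives the other term of the maximum. Deleting the appended columns cannot increase the error. The total failure probability is at most $0.05$.

\emph{Privacy.} Fix neighbors with difference $\bE$, and let $Z=\|\cS_1\bE\|^2+\|\cS_2\bE\|^2$. Since $Z^s$ has degree $2s$, its mean is that of the fully independent case:
\begin{equation}\label{eq:sens}
\E Z^s=\|\bE\|_F^{2s}\prod_{i=0}^{s-1}\frac{2s+2i}s\le(4\|\bE\|_F^2)^s .
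\end{equation}
Thus $\Pr[Z>16]\le4^{-s}\le\delta/2$. For fixed maps with $Z\le16$, Fact~\ref{fact:dp}(a) gives the $(\varepsilon,\delta/2)$ inequality for $(y_1,y_2)$. Averaging over the maps proves the claim, since the output is computed from $\cS_1,\cS_2,y_1,y_2$.
\end{proof}

\begin{corollary}\label{cor:alpha}
For $r\ge1$ and $\alpha\in(0,1]$, there is $s=O((k+r)(m+r/\alpha^2)+\log(1/\delta))$ such that, whenever $r_k(\bA)\le r$, with probability at least $9/10$,
\[
\|\bA-\bM_k\|\le\max\{(1+\alpha)\Delta_k(\bA)+C\rho\sqrt{k+r},\ C\rho\sqrt m\}.
\]
\end{corollary}
\begin{proof}
We have $\nu\le\rho+\Delta_k\sqrt{r/s}$ and $d\le100(k+r)$. For a large enough constant in $s$, the two terms in Theorem~\ref{thm:main} are at most $(1+\alpha)\Delta_k+C\rho\sqrt{k+r}$ and $\Delta_k/2+C\rho\sqrt m$. The latter is at most $\max\{\Delta_k,2C\rho\sqrt m\}$.
\end{proof}

\begin{remark}
Exact SVDs in Figure~\ref{fig} use $O(m^2)$ scratch words after the stream ends. This can be avoided, because each truncated matrix $\bX$ has an $O(s)$-word description. In time polynomial in $m$, $s$ and $\|\bX\|/\iota$, the power method finds a unit $v$ with $\|\bX v\|^2\ge\|\bX\|^2-\iota^2$. Writing $\bX v=\lambda u$ with $\|u\|=1$, we have $\|\bX^\sT u-\lambda v\|\le\iota$. Projecting out $u$ and $v$ and repeating gives, in $O(s)$ words, an exact truncation of a matrix within $O(\ell\iota)$ of $\bX$. For $\iota=c\rho/m^2$, this adds $O(\rho)$ to the recursion in Lemma~\ref{lem:pilot}, to $\|\bN\|$ and, by~\eqref{eq:tele}, to $\chi(\bN)$. Only the constants change.
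\end{remark}

\section{Optimality of the Space and Error Bounds in the Turnstile Model}
Let $\cC(r,\sigma)$ be the set of $m\times n$ matrices with $r_k(\bA)\le r$ and $\sigma/2\le\Delta_k(\bA)\le2\sigma$. An algorithm has \emph{excess} $\zeta$ if, on each stream whose matrix lies in $\cC(r,\sigma)$, it achieves $\|\bA-\bM_k\|\le\Delta_k(\bA)+\zeta$ with probability at least $9/10$. It has \emph{size} $s$ if one of the following holds.
\begin{itemize}
\item Its output depends only on its coins and on $s$ linear measurements of $\bA$, chosen independently of $\bA$.
\item It makes one pass and keeps $s$ bits between updates, with free access to its coins. In this case it need only handle updates that are multiples of $\sigma m^{-4}$ and have magnitude at most $\sigma m^4$.
\end{itemize}

\begin{theorem}\label{thm:lower}
There are constants $c,C$ for which the following holds. Let $r\ge C$ and $k+r\le n/2$. Suppose an algorithm has excess $\zeta$ on $\cC(r,\sigma)$ and satisfies one of two conditions.
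\begin{enumerate}
\item[(S)] It has size $s$, with $1\le s\le c\,mn$. In this case put $\nu_D=\sigma\sqrt{r/s}$ for all $D$.
\item[(P)] It is $(\varepsilon,\delta)$-differentially private under $\priv_2$, with $\delta\le c\,\varepsilon^2$. In this case put $\nu_D=\varepsilon^{-1}\sqrt{\min\{D,\ln(1/\delta)\}}$.
\end{enumerate}
Then:
\begin{enumerate}
\item $\zeta\ge c\,\nu_{k+r}\sqrt{k+r}$.
\item If $\nu_m\sqrt m\ge C\sigma$, then $\zeta\ge c\,\nu_m\sqrt m$.
\item In case (S), if $\zeta\le m\sigma$, then $s\ge c\,mk$.
\end{enumerate}
\end{theorem}

The hard inputs for parts 1 and 2 have the form $\bA=\bF_J(u)+\tau\bG$. Here $u$ is uniform on the unit sphere of $\R^D$, and $J$ is a random index. The matrix $\bG$ is standard Gaussian on an $m'\times n'$ \emph{active block} and zero elsewhere. These three are independent, and $\bF_J(u)$ is constant outside the active block. We take $\tau=c_1\sigma\sqrt{r/(mn)}$ in case (S), for a small constant $c_1$, and $\tau=0$ in case (P). The maps $\bF_J$ are polynomial and satisfy the following for a signal strength $g$.
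\begin{enumerate}
\item[(H1)] For every fixed $\bZ$, $\ \E_{J,u}\|\nabla_u\ip\bZ{\bF_J(u)}\|^2\le64g^2D\|\bZ\|_F^2/(mn)$.
\item[(H2)] $\bF_J(u)-\bF_J(u')$ is a sum of at most two rank-one matrices of norm at most $g\|u-u'\|$.
\item[(H3)] In case (S), the entries of $\bF_J(u)$ have magnitude at most $b=4m\sigma$.
\end{enumerate}

For an algorithm that keeps bits, we draw an independent mask $\bXi$ whose $N=m'n'$ active entries are uniform in $[-Nb,Nb]$. The stream inserts $\bA+\bXi$ and then subtracts $\bXi$, with each update rounded to a multiple of $\sigma m^{-4}$. In all other cases the stream lists the entries of $\bA$.

\begin{lemma}\label{lem:hidden}
Let $D$ exceed a large absolute constant. Suppose that from $J$ and the algorithm's output one can compute a unit vector $w$ with $\Pr[\ip wu^2\ge1/2]\ge1/2$. Then $g>c_2\nu_D\sqrt D$, where $c_2\in(0,1)$ depends only on $c_1$.
\end{lemma}

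\begin{proof}
\emph{Case (S).} Fix the coins so that the success probability is still at least $1/2$. First consider an algorithm that keeps $s$ bits. Let $Y$ be its state after the first half of the stream. Then $w$ is a function of $(Y,J,\bXi)$, and $u$ is independent of $(J,\bXi)$. A guess independent of $u$ succeeds with probability at most $2e^{-D/4}$, by Fact~\ref{fact:sphere}(a). Fano's inequality gives
\begin{equation}\label{eq:fano}
I(u;Y\mid J,\bXi)\ge\tfrac12(D/4-\ln2)-\ln2\ge D/16 .
\end{equation}

On the active block, $Y$ is a function of $\bTh+\tau\bG$, where $\bTh=\bF_J(u)+\bXi$. Let $p_y(\bTh)=\Pr[Y=y\mid\bTh]$. This function is smooth, and it is either positive or identically zero. For fixed $\bTh$, its logarithmic gradient is $\bV_y/\tau$, where $\bV_y=\E[\bG\mid Y=y]$. Jensen's inequality gives
\[
e^{\|\bV_y\|_F^2}\le\E[e^{\ip{\bV_y}\bG}\mid Y=y]\le e^{\|\bV_y\|_F^2/2}/p_y .
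\]
So the Fisher information matrix $\cI(\bTh)=\tau^{-2}\sum_yp_y\bV_y\otimes\bV_y$ satisfies
\[
\tr\cI(\bTh)\le2\tau^{-2}\sum_yp_y\ln(1/p_y)\le2s/\tau^2 .
\]
Apply Fact~\ref{fact:sphere}(b) to each function $u\mapsto p_y(\bF_J(u)+\bXi)$ and sum over $y$. Writing $\bF_J'$ for the Jacobian, we obtain
\begin{equation}\label{eq:lsi}
I(u;Y\mid J,\bXi)\le\frac1D\,\E\tr\big(\bF_J'(u)^\sT\,\cI(\bTh)\,\bF_J'(u)\big).
\end{equation}
Given $(J,u)$, the density of $\bTh$ is at most $(1+1/N)^N\le e$ times the uniform density on $[-(N+1)b,(N+1)b]^N$. The integrand in~\eqref{eq:lsi} is nonnegative. At the cost of a factor $e$, we may therefore take $\bTh$ independent of $(J,u)$. Applying (H1) to the eigenvectors of $\cI(\bTh)$ bounds~\eqref{eq:lsi} by $Cg^2s/(\tau^2mn)$. Together with~\eqref{eq:fano}, this gives $g^2\ge cD\tau^2mn/s=c\,c_1^2D\nu_D^2$.

For a linear sketch, let $\bPi$ project onto the span of the measurements restricted to the active block. The output is a function of $Y=\bPi(\bF_J(u)+\tau\bG)$. The Fisher information is the constant matrix $\bPi/\tau^2$, whose trace is at most $s/\tau^2$. Then~\eqref{eq:fano} and~\eqref{eq:lsi} hold with densities and without a mask, and they give the same conclusion.

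\emph{Case (P).} Let $L=\min\{D,\ln(\varepsilon/\delta)\}$. By our assumptions, $L\ge160$ and $L\ge\frac12\min\{D,\ln(1/\delta)\}$. Put $\theta=L/(2D)$. Draw independent $x'\sim\cN(0,(1-\theta)\I_D)$ and $h\sim\cN(0,\theta\I_D)$, and set $x=x'+h$. Let $w$ and $w'$ be the vectors computed when the hidden direction is $u=x/\|x\|$ and $u'=x'/\|x'\|$, respectively. The event
\[
\mathcal E=\{\|x\|^2\ge D/2,\ \|h\|^2\le L\}
\]
has probability at least $0.99$.

Given $x$ and $w$, the variable $\ip wh$ is Gaussian with mean $\theta\ip wx$. So its magnitude is at least that of its mean with probability at least $1/2$. Also $|\ip wx|\ge\sqrt D/2$ with probability at least $0.49$. On the other hand, $w'$ is independent of $h$. Hence
\[
\Pr\big[\mathcal E,\ |\ip wh|\ge\theta\sqrt D/2\big]\ge\tfrac15,\qquad
\Pr\big[|\ip{w'}h|\ge\theta\sqrt D/2\big]\le2e^{-L/16}.
\]
On $\mathcal E$, we have $\|u-u'\|\le2\|h\|/\|x\|\le3\sqrt{L/D}$. By (H2), the two inputs are then joined by at most $K=2\lceil3g\sqrt{L/D}\rceil$ steps between $\priv_2$ neighbors. Apply Fact~\ref{fact:dp}(b) for each fixed $(x',h,J)$ in $\mathcal E$ and average. This gives
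\[
\tfrac15\le e^{K\varepsilon}(2e^{-L/16}+e^{-L})\le3e^{K\varepsilon-L/16}.
\]
Thus $6g\varepsilon\sqrt{L/D}\ge L/16-5\ge L/32$, that is, $g\ge\sqrt{DL}/(192\varepsilon)$.
\end{proof}

The next claim removes the padding that we use to raise the target rank.

\begin{claim}\label{claim:kernel}
Let $\bA=\diag(\bA',\bA'',\Lambda\I_j)$, where $\bA''$ may be empty. Suppose $\bM$ has rank at most $k$ and $\|\bA-\bM\|\le t<\Lambda$. Then $\bM$ determines a subspace $\cK$ of codimension at most $k-j$ on which $\|\bA'z\|\le t\|z\|$. The same holds for $\bA'^\sT$.
\end{claim}
\begin{proof}
On $\ker\bM$ we have $\|\bA z\|^2\le t^2\|z\|^2$. Since $\Lambda>t$, deleting the last $j$ coordinates is injective on $\ker\bM$ and preserves this inequality. The image has codimension at most $k-j$. Intersect it with the domain of $\bA'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both instances below, $\Lambda=2(\sigma+g)$. In case (S) we will have $g\le\sigma\sqrt{rm}\le m\sigma$, which gives (H3). By Fact~\ref{fact:gauss}(a), with probability at least $0.95$ and for small $c_1$,
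\begin{equation}\label{eq:good}
\|\tau\bG\|\le\sigma/10,\qquad\|\tau\bG\|_F\le\sigma\sqrt r/10,\qquad\|\bG^\sT\bG-m'\I\|\le C\sqrt{mn}.
\end{equation}
Here $\bG$ is identified with its active block.

Rounding in the bit model moves $\bA$ by at most $\sigma m^{-3}$ in the Frobenius norm. Our instances lie in $\cC(r,\sigma)$ with constant slack, so rounding only replaces $\zeta$ by $\zeta+2\sigma m^{-3}$. The bounds proved in case (S) are at least $c\sigma/m$, and $m\ge r$ is large. We can therefore ignore the rounding.

\emph{The column instance (part 2).} Let $D=m-k$ and $g=c_2\nu_D\sqrt D$. The hypothesis of part~2 gives $g\ge10\sigma$. Take $J$ uniform in $[n-k]$ and
\[
\bA=\diag(\bA',\sigma,\Lambda\I_{k-1}),\qquad\bA'=g\,ue_J^\sT+\tau\bG\in\R^{(m-k)\times(n-k)} .
\]
The left side of (H1) is at most $g^2\|\bZ\|_F^2/(n-k)$, so (H1) holds. (H2) is clear. Under~\eqref{eq:good}, $\Delta_k(\bA)=\sigma$ and $\|\bA-[\bA]_k\|_F\le\sigma+\sigma\sqrt r/10$. So $\bA\in\cC(r,\sigma)$.

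Suppose $\zeta\le g/2$. When the algorithm succeeds, Claim~\ref{claim:kernel} gives a subspace $\cK\subseteq\R^D$ of codimension at most one. Its unit vectors satisfy $g|\ip uz|\le\sigma+\zeta+\sigma/10<g/\sqrt2$. Hence $\cK$ is a hyperplane, and its unit normal $w$ has $\ip wu^2\ge1/2$. This happens with probability more than $1/2$, contradicting Lemma~\ref{lem:hidden}.

\emph{The tile instance (part 1).} If $r\ge k$, let $D=\lfloor r/4\rfloor$ and $j=k-1$, and use the sign $+$. Otherwise let $D=k+1$ and $j=0$, and use the sign $-$. In both cases $(k+r)/10\le D\le n/2$. Let
\[
g=\min\{c_2\nu_D\sqrt D,\ \sigma/10\},\qquad\bA=\diag(\bA',\Lambda\I_j).
\]
The active block $\bA'$ contains a grid of at least $mn/(16D^2)$ disjoint $D\times D$ tiles. It equals $\tau\bG$ plus the matrix $\sigma\I_D\pm g\,uu^\sT$ placed in a uniformly random tile $J$.

If $\bZ_J$ is tile $J$ of $\bZ$, then the gradient in (H1) is $\pm g(\bZ_J+\bZ_J^\sT)u$. Its mean square over $u$ is at most $4g^2\|\bZ_J\|_F^2/D$, and averaging over $J$ proves (H1). The identity $uu^\sT-u'u'^\sT=u(u-u')^\sT+(u-u')u'^\sT$ proves (H2). Under~\eqref{eq:good}, $\Delta_k(\bA)\in[0.8\sigma,1.1\sigma]$ and $\|\bA-[\bA]_k\|_F\le0.6\sigma\sqrt r$. So $\bA\in\cC(r,\sigma)$.

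Permute tile $J$ to the top left corner, and write $z=(z_1,z_2)$ with $z_1\in\R^D$. Put $\kappa=\pm2\sigma g+g^2$, so that $\sigma g\le|\kappa|\le\sigma^2/2$. Then
\[
\|\bA'z\|^2=\sigma^2\|z_1\|^2+\kappa\ip u{z_1}^2+2\tau\ip{(\sigma\I\pm guu^\sT)z_1}{\bG_{11}z_1+\bG_{12}z_2}+\tau^2\|\bG z\|^2 .
\]
With probability at least $0.95$, $\|\bG_{11}\|\le3\sqrt D$ and $\|\bG_{12}\|\le3\sqrt n$. The cross term then has magnitude at most $C(\sigma\tau\sqrt D+\tau^2n)\|z_1\|^2+\frac12\sigma^2\|z_2\|^2$. Also $\tau^2n\le\tau^2\sqrt{mn}\le C\sigma\tau\sqrt D$. Set $t_0^2=\sigma^2+\tau^2m'$ and $\omega=C_3\sigma\tau\sqrt D$, with $C_3$ large and independent of $c_1$. Using~\eqref{eq:good}, we get
\begin{align}
\|\bA'z\|^2&\le(t_0^2+\omega)\|z\|^2+\kappa\ip u{z_1}^2-\tfrac12\sigma^2\|z_2\|^2,\label{eq:up}\\
\|\bA'(z_1,0)\|^2&\ge(t_0^2-\omega)\|z_1\|^2+\kappa\ip u{z_1}^2.\label{eq:low}
\end{align}

We can ensure $\omega\le\sigma g/8$. In case (P), $\omega=0$. In case (S), $\tau\sqrt D\le c_1\sigma$ and $\tau=c_1\nu_D\sqrt{s/(mn)}$. So it suffices to choose $c_1$ small, which fixes $c_2$, and then to choose the constant in $s\le c\,mn$ small.

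Suppose $\zeta\le g/12$, and let $t=\Delta_k(\bA)+\zeta$. Then
\begin{equation}\label{eq:slack}
2\omega+t^2-\Delta_k(\bA)^2\le\sigma g/4+3\sigma\zeta\le|\kappa|/2 .
\end{equation}
When the algorithm succeeds, let $\cK\subseteq\R^D$ be the subspace of Claim~\ref{claim:kernel} intersected with $\{z_2=0\}$. It can be computed from $J$ and the output.

For the sign $+$, restricting~\eqref{eq:up} to $z_1\perp u$ gives $\Delta_k(\bA)^2=\sigma_2(\bA')^2\le t_0^2+\omega$. By~\eqref{eq:low} and~\eqref{eq:slack}, every unit $z_1\in\cK$ has $\ip u{z_1}^2\le1/2$. Since $\cK$ has codimension at most one, it is a hyperplane. Its unit normal $w$ has $\ip wu^2\ge1/2$.

For the sign $-$, the condition $z_1\in\R u$ has codimension $k$. So~\eqref{eq:up} gives $\Delta_k(\bA)^2\le t_0^2+\omega-|\kappa|$. Now $\dim\cK\ge1$, and by~\eqref{eq:low} and~\eqref{eq:slack} every unit $w\in\cK$ has $|\kappa|(1-\ip wu^2)\le|\kappa|/2$.

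For either sign we obtain $\ip wu^2\ge1/2$ with probability at least $0.8$, contradicting Lemma~\ref{lem:hidden}. Hence $\zeta\ge c\min\{\nu_{k+r}\sqrt{k+r},\sigma\}$. This proves part~1 unless $\nu_{k+r}\sqrt{k+r}\ge C\sigma$, and in that case part~2 implies part~1.

\emph{Part 3.} Let $\bA$ be $\diag\big(\Lambda\binom{\I_k}\bY,\sigma\big)$ padded with zero columns, where $\bY\in\R^{(m-k-1)\times k}$ and $\Lambda\ge\sigma$. Then $\bA\in\cC(r,\sigma)$, and a successful output determines $\bY$ to within $(\sigma+\zeta)/\Lambda$ in the spectral norm. In the bit model, take $\bY$ uniformly random with $0/1$ entries and $\Lambda=5m\sigma$. Rounding recovers $\bY$, so Fano's inequality gives $s=\Omega(mk)$. For a linear sketch, take $\bY$ Gaussian and $\Lambda$ arbitrarily large. If $s<(m-k-1)k$, some $\cN(0,1)$ component of $\bY$ is independent of the sketch and cannot be estimated to this accuracy.
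\end{proof}

\begin{corollary}\label{cor:nonprivate}
Let $r\ge C$, $k+r\le n/2$ and $\alpha\in(0,1]$. The least number of linear measurements from which one can achieve $\|\bA-\bM_k\|\le(1+\alpha)\Delta_k(\bA)$ with probability $9/10$, for every $\bA$ with $r_k(\bA)\le r$, is $\Theta(\min\{mn,(k+r)(m+r/\alpha^2)\})$. The lower bound also holds for the number of bits kept by any one-pass algorithm.
\end{corollary}
\begin{proof}
Such an algorithm has excess $2\alpha\sigma$ on $\cC(r,\sigma)$. If $s\le c\,mn$, the three parts of Theorem~\ref{thm:lower} give $s=\Omega(r(k+r)/\alpha^2)$, $s=\Omega(mr)$ and $s=\Omega(mk)$.

For the upper bound, either store $\bA$ or follow Corollary~\ref{cor:alpha} with $\rho=0$. In the accuracy analysis, only the number of pilot rounds requires $\rho>0$. Replace the pilot by the one-pass estimator of~\cite[Theorem~4.3]{TYUC17}, which uses $O(m\ell)$ linear measurements and satisfies $\E\|\bA-\bA_0\|_F^2\le4\|\bA-[\bA]_\ell\|_F^2$. Markov's inequality gives the conclusion of Lemma~\ref{lem:pilot}.
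\end{proof}

\begin{corollary}\label{cor:refute}
Theorem~11 of~\cite{U16} does not hold for all matrices.
\end{corollary}
\begin{proof}
Take $m=n$, $k=1$ and $\alpha=1/2$, and fix $\varepsilon$ and $\delta$. That theorem then gives a linear sketch of size $O(n)$ with error at most $6\Delta_1(\bA)+O(\sqrt n)$. For $r=n/4$, $\sigma=n$ and large $n$, its excess is at most $11\sigma$. Part~2 of Theorem~\ref{thm:lower} requires excess $\Omega(\sigma\sqrt n)$.
\end{proof}

\section{A Generic Transformation for Continual Release}
Suppose update matrices $\bA_1,\dots,\bA_T$ arrive in $T$ epochs, and let $\bA(t)=\sum_{i\le t}\bA_i$. Two streams are neighbors if $\sum_t\|\bA_t-\bA_t'\|_F\le1$. As in~\cite{U16}, we apply the binary tree mechanism~\cite{CSS11,DNPR10} to the sketch.

\begin{theorem}\label{thm:continual}
Let $h=\lceil\log_2T\rceil+1$, and let $s$ be as in Theorem~\ref{thm:main}. There is an algorithm that stores $O(sh)$ words and releases a factorization at every epoch, such that the whole sequence is $(\varepsilon,\delta)$-differentially private. At each fixed epoch $t$, part~3 of Theorem~\ref{thm:main} holds for $\bA(t)$ with $h\rho$ in place of $\rho$.
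\end{theorem}
\begin{proof}
Draw $\cS_1,\cS_2$ once. For each dyadic interval, sketch the sum of its updates and add $\cN(0,h\rho^2\I_{2s})$ noise. Only $O(h)$ intervals need to be stored at any time. A prefix is a disjoint union of at most $h$ intervals. Add their noisy sketches, add fresh noise to bring the variance to $h^2\rho^2$, and decode as in Figure~\ref{fig} with $h\rho$ in place of $\rho$. The accuracy proof applies unchanged.

For neighboring streams, let $\bE_I$ be the difference of their sums over the interval $I$. Each of the $h$ levels contributes at most $1$ to $\sum_I\|\bE_I\|_F^2$. By~\eqref{eq:sens} and Minkowski's inequality, the total squared difference of all interval sketches has $L^s$ norm at most $4h$. It therefore exceeds $16h$ with probability at most $4^{-s}\le\delta/2$. Fact~\ref{fact:dp}(a) completes the proof.
\end{proof}

\appendix
\section{Useful Facts}\label{app}

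\begin{fact}[Differential privacy, see~\cite{DR14}]\label{fact:dp}
(a) Let $\|x-x'\|\le B$ and $\varrho>B\varepsilon^{-1}\sqrt{2\ln(1.25/\delta)}$. Then $\cN(x,\varrho^2\I)$ and $\cN(x',\varrho^2\I)$ satisfy the $(\varepsilon,\delta)$ inequality.
(b) If $\mathfrak M$ is $(\varepsilon,\delta)$-differentially private and $\bA,\bA'$ are joined by $K$ steps between neighbors, then $\Pr[\mathfrak M(\bA)\in S]\le e^{K\varepsilon}(\Pr[\mathfrak M(\bA')\in S]+\delta/\varepsilon)$.
\end{fact}

\begin{fact}[Gaussian estimates and nets, see~\cite{Ver18}]\label{fact:gauss}
(a) Let $\bG$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt b+t$ of $\sqrt a$. In particular, $\mom\bG_p\le C(\sqrt a+\sqrt p)$.
(b) For a standard Gaussian vector $x$ and $p\ge1$, $\mom{x^\sT\bX x-\tr\bX}_p\le C(\sqrt p\,\|\bX\|_F+p\|\bX\|)$.
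(c) There is a set of at most $9^D$ unit vectors in $\R^D$ such that every symmetric $\bX$ satisfies $\|\bX\|\le2\max_z|z^\sT\bX z|$, with $z$ ranging over the set.
\end{fact}

\begin{fact}[The sphere, see~\cite{BGL14}]\label{fact:sphere}
Let $u$ be uniform on the unit sphere of $\R^D$, with $D\ge4$.
(a) For a unit vector $w$, $\Pr[|\ip wu|\ge t]\le2e^{-Dt^2/2}$.
(b) Every smooth positive function $f$ satisfies $\E[f\ln f]-\E f\ln\E f\le D^{-1}\E[\|\nabla f\|^2/f]$.
\end{fact}

\end{document}
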